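\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newtheorem{corr}[thm]{Corollary}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\P{\mathfrak{p}}
\def\Q{\mathfrak{q}}
\def\Rf{\mathfrak{r}}
\def\Wm{\mathfrak{w}}
\def\K{\mathrm{K}}
\def\Cube{\mathrm{Q}}
\def\W{\mathrm{W}}
\def\dist{\operatorname{dist}}
\def\Cov{\operatorname{Cov}}

\title{How Many MAP Estimates Does a Sample Cost?\\
Lower Bounds Against Arbitrary Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envelope-based Langevin algorithms see the non-smooth part $g$ of a potential only through convex programs. We prove worst-case lower bounds for all algorithms of this kind. In one call, an algorithm may choose \emph{any} closed convex function $h$ and receive an exact minimizer of $g+h$, together with all local information about $g$ at that point. We show that $\Omega(\sqrt d)$ calls are needed to sample, to constant accuracy, even one coordinate of a standard Gaussian truncated to a polytope in $\R^d$. This holds although the polytope is within a factor $1\pm d^{-1/2}$ of the cube, the MAP estimator is known, the covariance is well conditioned, and a warm start is supplied. For $L$-smooth and $G$-Lipschitz $g$, the bound is $\Omega(\min\{\sqrt d,\sqrt L,G^{2/3}\})$. Without a warm start, $q\le c\sqrt d$ programs leave a $\W_1$ error of $\Omega(\sqrt d/q)$, and approximating the normalizing constant of a truncated Gaussian within a factor of two takes $d^{1-o(1)}$ programs or more.
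\end{abstract}

\section{Introduction}

Bayesian computation asks for expectations under a density $\P\propto e^{-f-g}$ on $\R^d$. In many applications, $f$ is smooth and convex, while $g$ is a convex penalty or constraint. The maximum a posteriori (MAP) estimator then solves a convex program, for which mature algorithms exist. It is natural to reuse these algorithms for sampling.

Proximal Monte Carlo methods do so by solving one convex program per step of a Langevin algorithm~\cite{P16,DMP18,BDMP17,BEL18}. Often, this program evaluates the gradient of the Moreau--Yosida (MY) envelope of $g$. Eftekhari, Vargas and Zygalakis~\cite{EVZ22} proposed instead the forward-backward (FB) envelope~\cite{STP17}, which leaves the MAP estimator unchanged. They also introduced a general class of admissible envelopes and an algorithm, EULA, that accepts any of them. More recent work sharpens the analysis of the MY envelope~\cite{XZ26}, changes its metric~\cite{WL26}, or removes its bias by rejection~\cite{Sun26}. Perturb-and-MAP~\cite{PY11} and randomize-then-optimize~\cite{BSHL14} also build samples from optimization problems.

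How far can this approach go? In optimization, a proximal map makes $g$ free: the rate of proximal gradient descent does not depend on the roughness of $g$ or on $d$. In sampling, smooth and well-conditioned targets are now known to need only $d^{o(1)}$ gradients~\cite{OAI26,Guo26}. One might therefore hope that a better envelope, metric or perturbation achieves the same for non-smooth targets.

The published lower bounds that we know do not exclude this. The bounds of~\cite{CDLLN23,ZS26} for sampling, and of~\cite{GLL20} for normalizing constants, concern values and gradients at points chosen by the algorithm. In particular, the high-dimensional instances of~\cite{CDLLN23} are Gaussians, which one call to our oracle identifies. The obstruction in~\cite{Sun26} concerns smooth surrogates that dominate the target. The separations between sampling and optimization in~\cite{Tal19} use non-convex potentials. The difficulty with an arbitrary convex program is that the \emph{oracle} selects the point, using all of $g$.

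\paragraph{Contributions.} This work shows that log-concave sampling cannot be reduced to $o(\sqrt d)$ convex programs, however they are designed. The hard targets are Gaussians truncated to a slightly perturbed cube, close to the first experiment of~\cite{EVZ22}. The bound holds with a known MAP estimator, a well-conditioned covariance and a warm start, and it already applies to the mean of one coordinate. In addition:
\begin{itemize}
\item Smooth targets with condition number $\kappa\le d$ require $\Omega(\sqrt\kappa)$ calls. For comparison, $\widetilde O(\sqrt\kappa\,d^{1/4})$ gradients suffice for $C^2$ potentials from a warm start~\cite{CCLZ26}.
\item Without a warm start, $q\le c\sqrt d$ programs leave a worst-case $\W_1$ error of order at least $\sqrt d/q$. This applies to EULA with any envelope computed from convex programs.
\item The normalizing constant of a truncated Gaussian requires an almost linear number of programs.
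\end{itemize}
The proofs combine two classical ideas. The solution of a convex program is certified by its active constraints, as in the theory of LP-type problems~\cite{MSW96}. Unambiguous certificates partition a Boolean cube into subcubes~\cite{FKW02}. Hiding a small bias in many bits is also standard, and was used for normalizing constants in~\cite{GLL20}. The main new ingredient is a polytope whose mean depends on $d-1$ hidden facets, but none of whose points is near more than $O(\sqrt d)$ of them.

\paragraph{Organization.} Section~\ref{sec:statement} defines the oracle and Section~\ref{sec:env} relates it to envelopes. Section~\ref{sec:main} states the lower bounds. Section~\ref{sec:family} constructs the hard targets, and Section~\ref{sec:proof} proves the bounds for sampling. The remaining proofs are in the appendices.

\section{Statement of the Problem}\label{sec:statement}

Let $g:\R^d\to[0,\infty]$ be closed and convex, and zero near the origin. The target is
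\begin{equation}\label{eq:target}
\P(x)\propto e^{-f(x)-g(x)},\qquad f(x):=\tfrac12\|x\|_2^2 .
\end{equation}
Its MAP estimator is the origin, and only $g$ is unknown. We write $\Cube:=[-1,1]^d$. The function $1_\K$ equals $0$ on $\K$ and $\infty$ elsewhere, whereas $\iota(A)$ equals $1$ if the statement $A$ holds and $0$ otherwise.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item\label{ass:hard} $g=1_\K$ for a polytope with $(1-\eta)\Cube\subset\K\subset(1+\eta)\Cube$, where $\eta\in(0,1)$.
\item\label{ass:soft} $g$ is $G$-Lipschitz and $L$-smooth, that is, $\nabla g$ is $L$-Lipschitz.
\end{enumerate}
\end{assumption}

The \emph{germ} of $g$ at $z$ is the class of functions that agree with $g$ on some neighbourhood of $z$. It determines $g(z)$, $\partial g(z)$ and every derivative that exists at $z$. For a polytope, it determines all facets through $z$. Returning the germ is thus at least as informative as any local oracle in the sense of~\cite{NY83}.

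\begin{defn}[{\sc Convex programs}]\label{def:oracle}
A program is a proper closed convex function $h:\R^d\to(-\infty,\infty]$. If $g+h$ attains a finite minimum, the oracle returns its minimizer of least Euclidean norm and the germ of $g$ at that point. Otherwise, it reports that there is no solution.
\end{defn}

Up to normalization, $e^{-g-h}$ is the posterior obtained from the prior $e^{-g}$ and an arbitrary log-concave likelihood. A program returns its MAP estimator.

\begin{defn}[{\sc Algorithms}]
A law $\Wm$ is an $M$-warm start if $\Wm\le M\P$. A call is either a program or, when a warm start is supplied, an independent draw from $\Wm$. A $q$-call algorithm is a randomized rule that, whatever the answers, makes at most $q$ adaptive calls and returns an output. Its computation between calls is unrestricted.
\end{defn}

\begin{remark}[{\sc Convexity is essential}]
Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors. Put $h(\xi_j)=j$, and $h=\infty$ elsewhere. The minimizer of $1_\K+h$ is an exact sample from the truncated Gaussian. So one non-convex program would suffice.
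\end{remark}

\section{Envelopes as Convex Programs}\label{sec:env}

The program $h=\|x-\cdot\|_2^2/(2\gamma)$ returns the proximal point $P_{\gamma g}(x)$. For the potential in~\eqref{eq:target} and $\gamma\in(0,1)$, the two envelopes studied in~\cite{EVZ22} satisfy
\begin{align*}
\nabla F^{\mathrm{MY}}_\gamma(x)&=x+\gamma^{-1}\big(x-P_{\gamma g}(x)\big),\\
\nabla F^{\mathrm{FB}}_\gamma(x)&=\gamma^{-1}(1-\gamma)\big(x-P_{\gamma g}((1-\gamma)x)\big).
\end{align*}
Each gradient costs one program. For general envelopes $F_\gamma$, step sizes $t_j$ and independent standard Gaussian vectors $\xi_j$, the algorithm of~\cite{EVZ22} is
\begin{equation}\label{eq:eula}
x_{j+1}=x_j-t_j\nabla F_{\gamma_j}(x_j)+\sqrt{2t_j}\,\xi_{j+1}.\tag{EULA}
\end{equation}

Definition~\ref{def:oracle} allows much more. One program also computes a proximal point in any metric or Bregman divergence, an implicit Langevin step, or the MAP estimator after a random linear perturbation or under extra convex constraints. The choice $h=1_{\{x\}}$ gives all derivatives of $g$ at $x$. Each program may be designed using the Hessians and active facets found earlier.

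\section{Lower Bounds}\label{sec:main}

In this section, $c>0$ and $C,M<\infty$ are universal constants. We call a target \emph{rounded} if $cI_d\preceq\Cov(\P)\preceq I_d$.

\begin{thm}[{\sc Truncated Gaussians}]\label{thm:hard}
Let $d\ge C$ and $q\le c\sqrt d$. For every $q$-call algorithm with output $\widehat x\in\R^d$, there are a rounded target satisfying Assumption~\ref{ass}\ref{ass:hard} with $\eta=d^{-1/2}$, and an $M$-warm start, for which
\begin{equation}\label{eq:fail}
\mathrm{TV}\big(\mathrm{law}(\widehat x_1),\P_1\big)\ge\frac25,
\qquad
\Prob\Big(\big|\widehat x_1-\E_\P[x_1]\big|>\frac14\Big)\ge\frac25 .
\end{equation}
Here $\P_1$ is the law of the first coordinate under $\P$.
\end{thm}

The first inequality rules out samplers, and the second rules out estimators of the posterior mean. The same obstruction is present for smooth targets.

\begin{thm}[{\sc Smooth targets}]\label{thm:soft}
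Suppose that $\Lambda:=\min\{\sqrt d,\sqrt L,G^{2/3}\}\ge C$ and $q\le c\Lambda$. For every $q$-call algorithm, there are a rounded target satisfying Assumption~\ref{ass}\ref{ass:soft}, and an $M$-warm start, for which \eqref{eq:fail} holds.
\end{thm}

These targets have condition number at most $\kappa=1+L$. Taking $L=d$ and $G=d^{3/4}$ shows that, for fixed $\nu>0$, no sampler can always succeed with $\kappa^{1/2-\nu}d^{o(1)}$ calls. The next result treats smaller budgets in the metric used in~\cite{EVZ22}.

\begin{thm}[{\sc Wasserstein error}]\label{thm:w1}
Let $1\le q\le c\sqrt d$. For every $q$-call algorithm without a warm start, there is a rounded target satisfying Assumption~\ref{ass}\ref{ass:hard} with $\eta=1/(2q)$ for which the output law $\Q$ obeys
\[
\W_1(\Q,\P)\ge c\sqrt d/q .
\]
\end{thm}

\begin{thm}[{\sc Normalizing constants}]\label{thm:vol}
For every $\nu>0$ there is $c_\nu>0$ such that the following holds for all large $d$. Suppose that, for every convex body $c_\nu\Cube\subset\K\subset\Cube$, a $q$-call algorithm without a warm start approximates $\int_\K e^{-f}$ within a factor of $2$ with probability at least $2/3$. Then $q\ge c_\nu d^{1-\nu}$.
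\end{thm}

We can now return to the search for better envelopes.

\begin{corr}[{\sc Limits of envelopes}]\label{cor}
Let $d\ge C$. Consider a rule that assigns envelopes to all targets under Assumption~\ref{ass}\ref{ass:hard}, and computes each of their gradients with at most $m\ge1$ programs.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Fix any initial law and any schedule. After $n\ge1$ iterations with $mn\le c\sqrt d$, the $\W_1$ error of \eqref{eq:eula} is at least $c\sqrt d/(mn)$ for some target.
\item Suppose that, for fixed $\lambda$ and $\alpha$, every rounded target with $\eta=d^{-1/2}$ receives a $\lambda$-smooth envelope $V\in C^2$ that is minimized at the MAP estimator. Suppose that the law proportional to $e^{-V}$ satisfies a log-Sobolev inequality with constant $\alpha$, and that its first marginal is within $1/10$ of $\P_1$ in total variation. Then, for every $\nu>0$, $m\lambda/\alpha\ge c'_\nu d^{1/2-\nu}$, where $c'_\nu>0$ depends only on $\nu$.
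\end{enumerate}
\end{corr}

\begin{proof}
Part (i) is Theorem~\ref{thm:w1}. For (ii), let $\kappa=\lambda/\alpha$; we may assume that $\kappa\le d$. By \cite[Theorem~1]{Guo26}, a $\lambda$-smooth $C^2$ potential with log-Sobolev constant $\alpha$ and a known stationary point can be sampled within total variation $1/10$ using $C_\nu\kappa(d+\kappa+10)^\nu$ gradients. Applied to $V$, this samples $\P_1$ within $1/5$. Theorem~\ref{thm:hard} then gives $mC_\nu\kappa(2d+10)^\nu>c\sqrt d$.
\end{proof}

\begin{remark}[{\sc Scope}]
These are worst-case oracle bounds, and the constants in our proofs are too poor to be informative at practical dimensions. We prove no matching upper bound for general convex bodies. The results do not restrict algorithms that read a formula for $g$, or that are given samples from Gaussian tilts of $e^{-g}$ as in~\cite{LC26}.
\end{remark}

\section{A Family of Hard Targets}\label{sec:family}

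The hard targets are indexed by sign vectors $\sigma\in\{\pm1\}^N$. They have the following property.

\begin{defn}[{\sc Local families}]\label{def:local}
Nonempty closed convex sets $\{\K_\sigma\}$ form a $k$-local family if each $z\in\bigcup_\sigma\K_\sigma$ has an index set $I(z)$ with $|I(z)|\le k$ such that the following holds. Whenever $z\in\K_\sigma$ and $\sigma'=\sigma$ on $I(z)$, the sets $\K_{\sigma'}$ and $\K_\sigma$ coincide in a neighbourhood of $z$.
\end{defn}

Define the universal constants $A$ and $a$, and the parameter $\delta$, by
\begin{equation}\label{eq:const}
A:=\int_0^\infty e^{3r-(r-3)_+^2/2}\,dr,\qquad a:=\frac1{20A}<10^{-4},\qquad \delta:=\sqrt{a/N}.
\end{equation}
Write $x=(s,y)\in\R\times\R^N$, and let
\begin{align}
T(y)&:=\sum_{i=1}^N(y_i-1+2\delta)_+,\nonumber\\
\K_\sigma&:=\big\{(s,y):\ |s|\le1,\ \ -1\le y_i\le1+\delta\sigma_is\ \text{ for all }i,\ \ T(y)\le\tfrac1{10}\big\}.\label{eq:K}
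\end{align}
This set is a polytope. As $s$ increases, the $i$-th upper facet moves out or in, according to $\sigma_i$. The mass of the slice at $s$ therefore behaves like $\exp(\mathrm{const}\cdot s\,\delta\sum_i\sigma_i)$. An imbalance of order $\sqrt N$ among the signs decides where the mass lies.

The last constraint in \eqref{eq:K} removes almost no mass, since a typical point is near only $O(\delta N)$ upper facets. Its role is to impose a bound of the same order on \emph{every} point, including the solution of any program.

We consider two potentials:
\begin{equation}\label{eq:g}
g_\sigma:=1_{\K_\sigma}\quad\text{(hard case)},\qquad
g_\sigma:=\varphi(\dist(\cdot,\K_\sigma))\quad\text{(soft case)},
\end{equation}
where
\[
\varphi(r):=\begin{cases} r^2/(2\delta^2), & r\le\sqrt\delta,\\ \delta^{-3/2}r-1/(2\delta), & r>\sqrt\delta.\end{cases}
\]
The soft potential is the MY envelope of $\delta^{-3/2}\dist(\cdot,\K_\sigma)$ with parameter $\delta^2$. It is therefore convex, $\delta^{-3/2}$-Lipschitz and $\delta^{-2}$-smooth. Let $\P_\sigma\propto e^{-f-g_\sigma}$ and, for $\theta\in\{\pm1\}$, put
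\[
\mathcal S_\theta:=\Big\{\sigma:\ \Big|\delta\sum_i\sigma_i-100\,\theta\Big|\le1\Big\}.
\]

\begin{prop}[{\sc Properties of the hard targets}]\label{prop:family}
There are universal constants $\delta_0,c_1>0$ such that the following holds for $\delta\le\delta_0$, in both cases of \eqref{eq:g}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item\label{p:local} The family $\{\K_\sigma\}$ is $\delta^{-1}$-local, and
\[
[-1,1]\times[-1,1-2\delta]^N\subset\K_\sigma\subset[-1,1]\times[-1,1+\delta]^N.
\]
\item\label{p:signal} If $\sigma\in\mathcal S_\theta$, then $\P_\sigma(\theta s\ge1/2)\ge0.97$ and $\theta\,\E_{\P_\sigma}[s]\ge0.3$.
\item\label{p:warm} There is a randomized procedure that reads signs one at a time and outputs a point, whose law we call $\Wm_\sigma$. For every $\sigma$, it reads at most $\delta^{-1}$ signs in expectation. If $\sigma\in\mathcal S_\theta$, then $\Wm_\sigma\le e^{104}\P_\sigma$.
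\item\label{p:cov} If $\sigma\in\mathcal S_\theta$, then $c_1I\preceq\Cov(\P_\sigma)\preceq I$.
\end{enumerate}
\end{prop}

\begin{remark}[{\sc Sharpness for this family}]
In the hard case, fix $s=1$, pick $\lfloor1/(30\delta)\rfloor$ coordinates of $y$, set the others to zero, and maximize the sum of those picked. The solution has $y_i=1+\delta\sigma_i$ in each picked coordinate. So $O(\sqrt N)$ programs recover $\sigma$.
\end{remark}

\section{Proof of Theorems \ref{thm:hard}--\ref{thm:w1}\\ (Lower Bounds for Sampling)}\label{sec:proof}

A \emph{subcube} of $\{\pm1\}^N$ is obtained by fixing some of the signs, and its codimension is the number of fixed signs. In the next two lemmas, $\{\K_\sigma\}$ is any $k$-local family and $g_\sigma$ has one of the two forms in \eqref{eq:g}.

\begin{lem}[{\sc One program fixes few signs}]\label{lem:partition}
For every program $h$, the cube $\{\pm1\}^N$ has a partition into subcubes of codimension at most $k$, on each of which the answer of the oracle is constant.
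\end{lem}

The lemma does not say that the program can be solved by reading $k$ signs. Partitions into subcubes can be much more efficient than decision trees~\cite{GPW15}. For detecting a bias, however, they obey the usual bound. For $\beta\in(0,1)$ and $\theta\in\{\pm1\}$, let $\Prob_\theta$ describe a run of the algorithm on $g_\sigma$, where the signs are independent with mean $\theta\beta$.

\begin{lem}[{\sc The bias stays hidden}]\label{lem:test}
Suppose that warm draws, if any, are generated by a procedure that reads at most $k$ signs in expectation for every $\sigma$. For every $q$-call algorithm and every event $E$ determined by its output,
\[
|\Prob_{+1}(E)-\Prob_{-1}(E)|\le\beta\sqrt{qk}.
\]
\end{lem}

We apply Lemma~\ref{lem:test} to the family \eqref{eq:K}, with $k=\delta^{-1}$ and $\beta=100\delta/a$. After decreasing $\delta_0$, we have $\beta<1$. Under $\Prob_\theta$, the variable $\delta\sum_i\sigma_i$ has mean $100\theta$ and variance at most $a$. Chebyshev's inequality gives $\Prob_\theta(\sigma\notin\mathcal S_\theta)\le a$. Suppose that
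\begin{equation}\label{eq:budget}
\delta\le\delta_0,\qquad q\le c_0/\delta,\qquad c_0:=10^{-8}a^2 .
\end{equation}
Then $\beta\sqrt{qk}\le0.01$. If $\widehat s$ is the $s$-coordinate of the output, Lemma~\ref{lem:test} yields
\[
\Prob_{+1}(\widehat s\le0)+\Prob_{-1}(\widehat s>0)\ge0.99 .
\]
Drawing $\theta$ uniformly and then $\sigma$ from $\Prob_\theta$, we obtain
\begin{equation}\label{eq:wrong}
\Prob\big(\theta\widehat s\le0\ \text{ and }\ \sigma\in\mathcal S_\theta\big)\ge0.495-a\ge0.49 .
\end{equation}
Taking the product of every $\K_\sigma$ with one fixed nonempty closed convex set preserves locality. So \eqref{eq:wrong} also holds for such products.

\paragraph{Theorem~\ref{thm:hard}.} Take the hard case with $N=d-1$. Then $2\delta\le d^{-1/2}$, and \eqref{eq:budget} holds for $d\ge C$ and $q\le c\sqrt d$. By \eqref{eq:wrong}, there are $\theta$ and $\sigma\in\mathcal S_\theta$ for which $\theta\widehat s\le0$ has probability at least $0.49$. By Proposition~\ref{prop:family}\ref{p:signal}, we have $\P_\sigma(\theta s\le0)\le0.03$ and $\theta\,\E_{\P_\sigma}[s]\ge0.3$. This proves both parts of \eqref{eq:fail}. The rest of Proposition~\ref{prop:family} gives the required properties of the instance.

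\paragraph{Theorem~\ref{thm:soft}.} Take the soft case with $N=\lfloor a\Lambda^2\rfloor$. For $\Lambda\ge C$, we have $N+1\le d$ and $\Lambda/2\le\delta^{-1}\le\Lambda$. Hence $\delta^{-2}\le L$, $\delta^{-3/2}\le G$, and \eqref{eq:budget} holds. Replace $\K_\sigma$ by $\K_\sigma\times\R^{d-N-1}$. This appends independent standard Gaussian coordinates to the target, and we append them to the warm start too. The previous argument now applies.

\paragraph{Theorem~\ref{thm:w1}.} Take $N=\lceil C_1q^2\rceil$, with a universal $C_1$ large enough for \eqref{eq:budget}. Then $2\delta\le1/(2q)$. For small $c$, the number $n:=\lfloor d/(N+1)\rfloor$ is positive and of order $d/q^2$. Let
\[
\K:=\K_{\sigma^1}\times\dots\times\K_{\sigma^n}\times[-1,1]^{d-n(N+1)}.
\]
The pairs $(\theta_j,\sigma^j)$ are independent. Each is drawn as in \eqref{eq:wrong}, conditioned on $\sigma^j\in\mathcal S_{\theta_j}$. Every resulting target is rounded, being a product of rounded laws.

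Fix all blocks except the $j$-th. By \eqref{eq:wrong}, the conditional probability of $\theta_j\widehat s_j\le0$ given $\sigma^j\in\mathcal S_{\theta_j}$ is at least $0.49$. Consider the $1$-Lipschitz function
\[
\psi(x):=\frac1{\sqrt n}\sum_{j=1}^n\min\{(\theta_js_j)_+,\tfrac12\}.
\]
Its mean under each target is at least $0.485\sqrt n$. Its mean under the output law, averaged over the instances, is at most $0.255\sqrt n$. So some instance has $\W_1(\Q,\P)\ge0.23\sqrt n\ge c\sqrt d/q$. This completes the proof of the three theorems.

\appendix

\section{Proof of Lemma \ref{lem:partition}}

We use two observations.

First, being the least-norm minimizer of a convex function $\Psi$ depends only on the germ of $\Psi$. Indeed, let $\Psi(z)<\infty$. Call $w$ \emph{better} than $z$ if $\Psi(w)<\Psi(z)$, or if $\Psi(w)\le\Psi(z)$ and $\|w\|_2<\|z\|_2$. If $w$ is better, then by convexity so is every point of the segment $(z,w]$. Hence a better point exists only if better points exist arbitrarily near $z$.

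Second, let $\Pi_\sigma$ be the projection onto $\K_\sigma$, and put $J(x,\sigma):=I(\Pi_\sigma x)$. We claim that
\begin{equation}\label{eq:germ}
\sigma'=\sigma\text{ on }J(x,\sigma)\quad\Longrightarrow\quad g_{\sigma'}=g_\sigma\text{ near }x,\ \text{ and }\ J(x,\sigma')=J(x,\sigma).
\end{equation}
By locality, $\K_\sigma$ and $\K_{\sigma'}$ coincide on an open set $U\ni\Pi_\sigma x$. For $x'$ near $x$, continuity gives $\Pi_\sigma x'\in U$. This point is then a local, and hence global, minimizer of $\|x'-\cdot\|_2$ on $\K_{\sigma'}$. So $\Pi_{\sigma'}=\Pi_\sigma$ near $x$, which proves \eqref{eq:germ}.

Now fix $h$. Let $\Sigma$ be the set of $\sigma$ for which the program has a solution, and let $z_\sigma$ be the returned point. If $\Sigma$ is empty, the trivial partition works. Otherwise, let $H$ be the convex hull of the finitely many $z_\sigma$. It is compact, and $h$ is finite on it. For every $\sigma\in\{\pm1\}^N$, define a point $\zeta(\sigma)$ as follows.
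\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $g_\sigma$ is finite somewhere on $H$, let $\zeta(\sigma)$ be the least-norm minimizer of $g_\sigma+h+1_H$. It exists by compactness and lower semicontinuity.
\item Otherwise, $g_\sigma=1_{\K_\sigma}$ and $\K_\sigma\cap H=\emptyset$. Let $\zeta(\sigma)$ be the least-norm minimizer of the coercive function $g_\sigma+\dist(\cdot,H)$. The minimum value is positive.
\end{enumerate}
Note that $\zeta(\sigma)=z_\sigma$ for $\sigma\in\Sigma$.

Let $\mathcal C(\sigma)$ be the subcube of vectors that agree with $\sigma$ on $J(\zeta(\sigma),\sigma)$. Its codimension is at most $k$. Take $\sigma'\in\mathcal C(\sigma)$. By \eqref{eq:germ} and the first observation, $\zeta(\sigma)$ remains the least-norm minimizer, with the same value, when $g_\sigma$ is replaced by $g_{\sigma'}$ in the problem that defines it. In case (a) this value is finite, and in case (b) it is positive. So $\sigma'$ falls in the same case as $\sigma$, and $\zeta(\sigma')=\zeta(\sigma)$. By \eqref{eq:germ} again, $\mathcal C(\sigma')=\mathcal C(\sigma)$. These subcubes therefore form a partition.

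If a cell contains some $\sigma\in\Sigma$, all of its members have the same germ at $z_\sigma$. By the first observation, they all receive the answer consisting of $z_\sigma$ and that germ. In every other cell, the answer is always that there is no solution. This proves the lemma.

\section{Proof of Lemma \ref{lem:test}}

Consider a partition of $\{\pm1\}^N$ into subcubes $\mathcal C$ of codimensions $k_{\mathcal C}$. The weights $2^{-k_{\mathcal C}}$ sum to one. Let $\bar k:=\sum_{\mathcal C}2^{-k_{\mathcal C}}k_{\mathcal C}$, the mean codimension under uniform signs. Either $\bar k=0$ or $\bar k\ge1$. Each fixed sign contributes a factor $(1-\beta^2)/4$ to $\Prob_{+1}(\mathcal C)\Prob_{-1}(\mathcal C)$, whatever its value. By Jensen's inequality,
\[
B:=\sum_{\mathcal C}\sqrt{\Prob_{+1}(\mathcal C)\Prob_{-1}(\mathcal C)}
=\sum_{\mathcal C}2^{-k_{\mathcal C}}(1-\beta^2)^{k_{\mathcal C}/2}\ge(1-\beta^2)^{\bar k/2}.
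\]
The Cauchy--Schwarz and Bernoulli inequalities give
\begin{equation}\label{eq:hell}
\frac12\sum_{\mathcal C}|\Prob_{+1}(\mathcal C)-\Prob_{-1}(\mathcal C)|\le\sqrt{1-B^2}\le\beta\sqrt{\bar k}.
\end{equation}

Let $\omega$ collect the randomness of the algorithm and of the warm draws. Let $R(\omega,\sigma)$ be $k$ times the number of programs in the run, plus the number of signs read by the warm draws. Each draw uses fresh randomness, so $\E_\omega R(\omega,\sigma)\le qk$ for every $\sigma$.

Fix $\omega$, and follow the runs for all $\sigma$ together, starting from the trivial partition. On each current cell the past answers agree, so the next operation is the same. If it is a program, intersect the cell with the partition from Lemma~\ref{lem:partition}. If it reads a sign, split the cell by that sign. A nonempty intersection of subcubes is a subcube, and codimensions at most add.

At the end, the output is constant on each cell, and the cell of $\sigma$ has codimension at most $R(\omega,\sigma)$. By \eqref{eq:hell},
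\[
|\Prob_{+1}(E\mid\omega)-\Prob_{-1}(E\mid\omega)|\le\beta\Big(2^{-N}\sum_\sigma R(\omega,\sigma)\Big)^{1/2}.
\]
Averaging over $\omega$ and applying Jensen's inequality proves the lemma.

\section{Proof of Proposition \ref{prop:family}}

Throughout, $\delta$ is below a sufficiently small universal constant.

\paragraph{Part \ref{p:local}.} The inclusions follow from \eqref{eq:K}. For $z=(s,y)\in\K_\sigma$, put $I(z):=\{i:y_i\ge1-\delta\}$. Each such index contributes at least $\delta$ to $T(y)$, so $|I(z)|\le1/(10\delta)$. For $i\notin I(z)$, both inequalities $y_i<1\pm\delta s$ are strict. Thus $\sigma_i$ has no effect near $z$.

\paragraph{A reference law.} For $|u|\le\delta$, define
\[
w_u(t):=\begin{cases}\iota(-1\le t\le1+u)&\text{(hard case)},\\ \exp\big(-\dist(t,[-1,1+u])^2/(2\delta^2)\big)&\text{(soft case)}.\end{cases}
\]
Let $\bar s$ be the projection of $s$ onto $[-1,1]$, and put
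\[
R_\sigma(s,y):=e^{-f(s,y)}\,w_0(s)\prod_{i=1}^Nw_{\delta\sigma_i\bar s}(y_i),\qquad \Rf_\sigma:=\frac{R_\sigma}{\int R_\sigma}.
\]
Under $\Rf_\sigma$, the coordinates $y_i$ are independent given $s$. For $j\in\{0,1\}$, write $\chi_j(t):=t^je^{-t^2/2}$ and $m_j(u):=\int\chi_jw_u$. In the hard case, $m_j(u)=\int_{-1}^{1+u}\chi_j$. The soft case adds the term
\[
\int_0^\infty\big(\chi_j(1+u+r)+\chi_j(-1-r)\big)e^{-r^2/(2\delta^2)}\,dr,
\]
which is $O(\delta)$ together with its first two derivatives in $u$. Hence, uniformly in $|u|\le\delta$ as $\delta\to0$,
\[
m_0\to1.711\ldots,\qquad m_1\to0,\qquad m_0',\ m_1',\ -m_0''\ \to\ e^{-1/2}=0.606\ldots
\]
With $\ell:=\log m_0$, we therefore have
\begin{equation}\label{eq:ell}
m_0\ge1,\qquad \tfrac13\le\ell'\le\tfrac12,\qquad|\ell''|\le1,\qquad|(m_1/m_0)'|\le1 .
\end{equation}
In particular, the conditional density of each $y_i$ is at most $w_\delta\le1$. The next lemma, proved in Appendix~\ref{app:compare}, transfers estimates from $\Rf_\sigma$ to $\P_\sigma$.

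\begin{lem}\label{lem:compare}
For all $\sigma$ and $s$, we have $\Rf_\sigma(T\le\frac1{10}\mid s)\ge0.99$. Moreover, $\P_\sigma\ge0.99\,\iota(T\le\frac1{10})\,\Rf_\sigma$ pointwise.
\end{lem}

\paragraph{Part \ref{p:signal}.} Integrating out $y$ gives the factor $\exp\sum_i\ell(\delta\sigma_i\bar s)$. By Taylor's theorem, \eqref{eq:ell} and $N\delta^2=a$, the marginal of $s$ satisfies
\begin{equation}\label{eq:marg}
\Rf_\sigma(s)\propto e^{-s^2/2}w_0(s)\,e^{\tau\bar s+\epsilon(s)},\qquad \tau:=\ell'(0)\,\delta\sum_i\sigma_i,\qquad|\epsilon(s)|\le a/2 .
\end{equation}
For $\sigma\in\mathcal S_\theta$, we have $33\le\theta\tau\le51$. The unnormalized density in \eqref{eq:marg} gives $\{\theta s<1/2\}$ a mass of at most $\sqrt{2\pi}\,e^{\theta\tau/2+a/2}$. It gives $\{3/4\le\theta s\le1\}$ a mass of at least $\frac14e^{-1/2}e^{3\theta\tau/4-a/2}$. The ratio is at most $17e^{-33/4}<0.01$. Lemma~\ref{lem:compare} now yields $\P_\sigma(\theta s\ge1/2)\ge0.99^3\ge0.97$.

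Since $\P_\sigma$ is a log-concave reweighting of the standard Gaussian, $\Cov(\P_\sigma)\preceq I$ by the Brascamp--Lieb inequality~\cite{BL76}. If $\theta\,\E_{\P_\sigma}[s]<0.3$, Cantelli's inequality would give $\P_\sigma(\theta s\ge1/2)\le1/(1+0.2^2)<0.97$, a contradiction.

\paragraph{Part \ref{p:warm}.} Draw $s$ from the standard Gaussian density truncated to $[-1,1]$, denoted by $p_0$. Keeping $s$ fixed, draw $y$ from $\Rf_\sigma(\cdot\mid s)$ repeatedly until $T(y)\le\frac1{10}$. Output $(s,y)$.

To draw $y_i$, propose $t$ from the density proportional to $\chi_0w_\delta$, accept it with probability $w_{\delta\sigma_is}(t)/w_\delta(t)$, and repeat upon rejection. The acceptance probability is one when $t\le1-\delta$. So $\sigma_i$ is needed only if the first proposal exceeds $1-\delta$, which has probability at most $(2+\sqrt{\pi/2})\delta\le4\delta$. By Lemma~\ref{lem:compare} and Wald's identity, the expected number of signs read is at most $4\delta N/0.99\le\delta^{-1}$.

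For $\sigma\in\mathcal S_\theta$ and $|s|\le1$, \eqref{eq:marg} gives $p_0(s)\le\sqrt{2\pi}\,e^{102+a}\,\Rf_\sigma(s)$. Both parts of Lemma~\ref{lem:compare} then give
\[
\Wm_\sigma\le\frac{\sqrt{2\pi}\,e^{102+a}}{0.99^2}\,\P_\sigma\le e^{104}\,\P_\sigma .
\]

\paragraph{Part \ref{p:cov}.} The upper bound was noted above. Let $\Wm^0(s,y):=p_0(s)\Rf_\sigma(y\mid s)$. Given $s$, the $y_i$ are independent and log-concave. Their variances are at most $1$ by Brascamp--Lieb, and at least $1/12$ because their densities are at most $1$. Fix a unit vector $(v_0,v)\in\R\times\R^N$ and $t\in\R$, and put $Z:=v_0s+\langle v,y\rangle$. We claim that
\begin{equation}\label{eq:small}
\Wm^0(|Z-t|\le1/1400)\le1/2 .
\end{equation}

Suppose that $\|v\|_2\ge0.01$. Given $s$, the variable $Z$ is log-concave with variance at least $10^{-4}/12$. A log-concave density on $\R$ with variance $V$ is bounded by $V^{-1/2}$ \cite[Lemma~5.5]{LV07}. So the density of $Z$ is at most $350$, and \eqref{eq:small} follows.

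Suppose instead that $\|v\|_2<0.01$. By \eqref{eq:ell}, the derivative of $s\mapsto\E[Z\mid s]$ differs from $v_0$ by at most $\|v\|_2\delta\sqrt N$, so it has constant sign and modulus at least $1/2$. As $p_0\le0.6$, the variable $\E[Z\mid s]$ is within $0.1$ of $t$ with probability at most $0.24$. By Chebyshev's inequality, $|Z-\E[Z\mid s]|>0.05$ has probability at most $0.04$. Again \eqref{eq:small} follows.

Finally, $\Wm_\sigma\ge\iota(T\le\frac1{10})\Wm^0$, so $\Wm_\sigma(|Z-t|>1/1400)\ge0.49$. Taking $t=\E_{\P_\sigma}Z$ and using part~\ref{p:warm} proves the lower bound with $c_1=0.49\,e^{-104}/1400^2$.

\section{Proof of Lemma \ref{lem:compare}}\label{app:compare}

Given $s$, the density of $y_i$ is at most $w_\delta$. Substituting $t=1-2\delta+\delta r$ and recalling \eqref{eq:const}, we find that
\[
\E_{\Rf_\sigma}\big[e^{3(y_i-1+2\delta)_+/\delta}\mid s\big]\le1+A\delta .
\]
By independence, $\E_{\Rf_\sigma}[e^{3T/\delta}\mid s]\le e^{A\delta N}=e^{1/(20\delta)}$. Therefore
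\begin{equation}\label{eq:tail}
\E_{\Rf_\sigma}\big[e^{2T/\delta}\,\iota(T>\tfrac1{10})\mid s\big]\le e^{-1/(10\delta)}e^{1/(20\delta)}=e^{-1/(20\delta)},
\end{equation}
which implies the first claim. For the second, it suffices to show that
\begin{equation}\label{eq:goal}
e^{-f-g_\sigma}\ge\iota(T\le\tfrac1{10})R_\sigma,\qquad\int e^{-f-g_\sigma}\le1.01\int R_\sigma .
\end{equation}
In the hard case the first relation is an equality, and the second follows. It remains to treat the soft case.

For $x=(s,y)$, write $\rho(x):=\dist(x,\K_\sigma)$ and
\[
\Phi(s'):=\sum_i\dist\big(y_i,[-1,1+\delta\sigma_is']\big)^2,\qquad D^2:=(s-\bar s)^2+\Phi(\bar s).
\]
Then $R_\sigma=e^{-f-D^2/(2\delta^2)}$. Projecting each $y_i$ onto $[-1,1+\delta\sigma_i\bar s]$ does not increase $T$. So $\rho\le D$ whenever $T(y)\le\frac1{10}$. As $\varphi(r)\le r^2/(2\delta^2)$, this gives the first part of \eqref{eq:goal}.

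For the second part, take $s'\in[-1,1]$ and put $t:=|s'-\bar s|\le2$. We have $(s-s')^2\ge(s-\bar s)^2+t^2$, and $|\Phi'|\le2\delta T$ on $[-1,1]$. Dropping the last constraint in \eqref{eq:K}, we obtain
\begin{align*}
\rho^2&\ge\min_{|s'|\le1}\big\{(s-s')^2+\Phi(s')\big\}\\
&\ge D^2-\max_{0\le t\le2}(2\delta Tt-t^2)\ \ge\ D^2-\min\{\delta^2T^2,4\delta T\}.
\end{align*}
Hence $e^{-f-\rho^2/(2\delta^2)}\le R_\sigma\exp\min\{T^2/2,2T/\delta\}$. Splitting at $T=\frac1{10}$ and using \eqref{eq:tail},
\begin{equation}\label{eq:Y}
Y:=\int e^{-f-\rho^2/(2\delta^2)}\le\big(e^{1/200}+e^{-1/(20\delta)}\big)\int R_\sigma\le1.006\int R_\sigma .
\end{equation}
This bounds the integral of $e^{-f-g_\sigma}$ over $\{\rho\le\sqrt\delta\}$.

For the remaining region, let $\mathcal V(r):=\int_{\{\rho\le r\}}e^{-f}$. This function is log-concave on $[0,\infty)$, being a marginal of a log-concave function of $(x,r)$ (Pr\'ekopa's theorem; see~\cite{BL76}). Put $m_*:=\int_{-1}^{1-2\delta}\chi_0\ge1$. The inner box in Proposition~\ref{prop:family}\ref{p:local} gives $\mathcal V(0)\ge m_*^N$. Also, $m_0(u)\le m_*+(3+\sqrt{2\pi})\delta\le m_*(1+6\delta)$. So \eqref{eq:Y} implies
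\[
Y\le1.006\sqrt{2\pi}\,e^{6a/\delta}\,\mathcal V(0)\le e^{1/(32\delta)}\,\mathcal V(0).
\]
With $r_1:=\sqrt\delta/4$ and $\Gamma:=\delta^{-3/2}$, it follows that
\[
\mathcal V(r_1)\le e^{r_1^2/(2\delta^2)}\,Y\le e^{1/(16\delta)}\,\mathcal V(0)=e^{\Gamma r_1/4}\,\mathcal V(0).
\]
By log-concavity, $\mathcal V(r)\le e^{\Gamma r/4}\mathcal V(0)$ for all $r\ge r_1$. When $\rho>\sqrt\delta$, we have $e^{-\varphi(\rho)}=\int_\rho^\infty\Gamma e^{-\varphi(r)}dr$. Thus
\[
\int_{\{\rho>\sqrt\delta\}}e^{-f-g_\sigma}\le\int_{\sqrt\delta}^\infty\Gamma e^{-\Gamma r+1/(2\delta)}\,\mathcal V(r)\,dr\le\frac43e^{-1/(4\delta)}\,\mathcal V(0).
\]
Since $R_\sigma=e^{-f}$ on $\K_\sigma$, we have $\mathcal V(0)\le\int R_\sigma$. Adding \eqref{eq:Y} proves \eqref{eq:goal}, and with it the lemma.

\section{Proof of Theorem \ref{thm:vol}}

We follow the idea of~\cite{GLL20}, which hides bits in small cells of low-dimensional blocks, and apply Lemma~\ref{lem:test}. Fix an integer $b\ge4$ with $4/(b-1)\le\nu$, and let $n:=\lfloor d/b\rfloor$. Implied constants below depend only on $b$.

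The unit sphere of $\R^b$ contains $d$ points $e_1,\dots,e_d$ with pairwise angles greater than $2\vartheta$, where $\vartheta\asymp d^{-1/(b-1)}$. The closed caps $\{\|z\|_2\le1,\ \langle z,e_i\rangle\ge\cos\vartheta\}$ are disjoint. Each carries the same fraction $v\asymp\vartheta^{b+1}$ of the Gaussian mass of the unit ball. Their total fraction is $p:=dv\asymp d^{-2/(b-1)}$, which tends to zero.

Take $N:=nd$ signs $\sigma_{ji}$. The $j$-th block is the unit ball of $\R^b$, cut by $\langle z,e_i\rangle\le\cos\vartheta$ for every $i$ with $\sigma_{ji}=1$. Let $\K_\sigma$ be the product of the $n$ blocks and $[-1,1]^{d-nb}$. For large $d$, it lies between $\Cube/(2\sqrt b)$ and $\Cube$. A point lies in at most one closed cap per block, so the family is $n$-local.

Let $X(\sigma):=\log\int_{\K_\sigma}e^{-f}$. If $n_j$ caps are cut from block $j$, then
\[
X(\sigma)=\mathrm{const}+\sum_{j=1}^n\log(1-vn_j).
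\]
For $p\le1/2$, changing one sign from $-1$ to $1$ lowers $X$ by between $v$ and $2v$. Set $\beta:=10/(np)$, which tends to zero. Under the monotone coupling of the two laws of $\sigma$, an expected $\beta N$ signs differ. So the two means of $X$ differ by at least $\beta Nv=10$. By the Efron--Stein inequality, both variances are at most $Nv^2\le p^2$.

Under either law, the logarithm of the estimate is therefore within $1+\log2$ of the mean of $X$ with probability at least $2/3-p^2$. Let $E$ be the event that this logarithm exceeds the midpoint of the two means. For large $d$, Lemma~\ref{lem:test} gives
\[
\beta\sqrt{qn}\ge|\Prob_{+1}(E)-\Prob_{-1}(E)|\ge\tfrac13-2p^2\ge\tfrac14 .
\]
Hence $q\ge np^2/1600\ge c_\nu d^{1-\nu}$, which completes the proof of Theorem~\ref{thm:vol}.

\end{document}
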